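# Down-Neighborhood Optimal Continual Observation of Random-Order Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under user-level differential privacy (DP), every monotone function of a static data set can be released with error proportional to its downward sensitivity. Dong, Luo, and Yi proved that this guarantee, called down-neighborhood optimality, is lost under continual observation, already for distinct count. Their hard streams are carefully timed, and we ask whether the loss persists when the data arrive in random order. The answer depends on the privacy definition. Under (ε, δ)-DP, we recover the static guarantee, up to polylogarithmic factors and at all times simultaneously, for every monotone submodular function. The mechanism is private on all streams and needs no bound on user contributions. Under pure DP, distinct count keeps its square-root lower bound even in random order. Polynomial lower bounds also return if either random order or submodularity is dropped. Finally, for streams made of B shuffled blocks, we determine the optimal neighborhood radius for distinct count up to polylogarithmic factors.**

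***Index Terms*—Continual observation, User-level differential privacy, Random order, Submodular functions**

## I. Introduction

Who arrives first can matter. Suppose a service keeps publishing the number of distinct pages visited. One user discovers many pages, each of which is soon visited by everyone else. She hardly affects any single count, yet the sequence of counts records all her discoveries.

In *continual observation* [7, 4], the input is a stream $D=(z_1,\dots,z_T)$. Each entry is either a dummy $\perp$ or a pair $z_s=(x_s,u_s)$ of an item and the user who owns it. Let $D_t$ be the first $t$ entries. A mechanism for a function $F$ must meet three requirements:

- Online: it releases an estimate $\tilde F_t$ of $F(D_t)$ before seeing $z_{t+1}$.
- Privacy: the whole output is $(\varepsilon,\delta)$-DP, where two streams are neighbors if one arises from the other by turning some entries of one user into dummies. The case $\delta=0$ is pure DP, or $\varepsilon$-DP.
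- Utility: its error at time $t$ is comparable to the influence that a few users have on $F(D_t)$.

This influence is measured by the *downward sensitivity* $\mathrm{DS}^{(\rho)}(D_t)$, the largest effect of one user after the data of up to $\rho$ users have been removed. A mechanism is *$(\rho,c)$-accurate* if, for every stream and every $t$,
$$\Pr\big[\,|\tilde F_t-F(D_t)|\le c\cdot \mathrm{DS}^{(\rho)}(D_t)\,\big]\ge 2/3 .$$
The goal, known as *down-neighborhood optimality*, is $\rho,c=\tilde O(1)$. Here $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors and the dependence on $\varepsilon$.

### A. Previous work in the static setting

The shifted inverse mechanism of Fang, Dong, and Yi [9] reaches this goal for every monotone function with a bounded integer range. Linder et al. [19] extend it to arbitrary functions, and Kohli and Laskowski [17] give an earlier mechanism that inspects the down neighborhood of the data. These mechanisms produce a single release.

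### B. Previous work under continual observation

For counting with one item per user, the binary tree mechanism [7, 4] is now known to be optimal under pure DP [2, 14]. Logarithmic error is needed even on random inputs [1].

Dong, Luo, and Yi [6] brought down-neighborhood optimality to streams and achieved it for count and sum. For distinct count and $k$-selection, their error instead scales with the largest number of items owned by one user, which can be far above the downward sensitivity. They also proved a separation from the static setting: under pure DP, distinct count, maximum, and maximum frequency require $\rho=\tilde\Omega(\sqrt T)$, whatever the value of $c$. Jain et al. [15] proved polynomial separations for worst-case error.

The general positive results that we know of give different guarantees. One line allows an error term proportional to the value being released [10, 18, 5, 11]. Another adds noise to the sequence of increments, which requires a bound on one user's total effect on that sequence [10]. Jain, Smith, and Wagaman [16] enforce such a bound for graph streams by privately testing a degree condition. None of these bounds the error by the downward sensitivity of the current data.

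### C. Our results

We ask whether the separation of [6] is caused by the data or by their timing. In a *random-order* stream, an adversary chooses the $T$ entries, including their owners, and the entries arrive in a uniformly random order. This covers independent draws from any distribution over item-user pairs. Only utility is averaged over the order. Privacy must hold for every stream.

Table I gives the answer for distinct count. Neither random order nor $\delta>0$ removes the separation alone, but together they do.

| | Arbitrary order | Random order |
|---|---|---|
| $\varepsilon$-DP | $\tilde\Omega(\sqrt T)$ [6] | $\tilde\Omega(\sqrt T)$ (Theorem V.1) |
| $(\varepsilon,\delta)$-DP | $\tilde\Omega(T^{1/3})$ (Theorem V.3) | $\tilde O(1)$ (Theorem III.5) |

TABLE I: The radius $\rho$ for distinct count when $c=\tilde O(1)$. In the second row, $\delta\le T^{-1/2}$ is inverse polynomial in $T$.

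The upper bound is our main result, and it holds for **every monotone submodular function**. Examples are weighted coverage, the sum of the $k$ largest items, the rank of a set of vectors, and the size of a spanning forest. The error follows the downward sensitivity both up and down over time. In particular, the answer is exact whenever that sensitivity is zero.

Submodularity cannot simply be dropped: a maximum of monotone submodular functions can require polynomial radius under both relaxations (Theorem V.4). On the other hand, $k$-selection becomes easy in random order even under pure DP (Theorem IV.1). Section VI interpolates between the two columns of the table.

The main mechanism evaluates $F$ on $T^{O(\rho)}$ subsets, so it runs in quasi-polynomial time, like the general static mechanisms [9, 19]. Its logarithmic factors are large, and we do not claim that it is practical. Maximum frequency is not submodular, and our random-order results do not cover it.

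## II. Preliminaries

### A. Notation

We assume $\varepsilon\le1$ and $\beta,\delta\le 1/2$, and that $T$ is known. Let $\log x=\max\{1,\log_2x\}$. Equal entries are treated as distinct copies, so a data set is a set of entries. For a set $S$ of users, $A^{-S}$ is $A$ without the entries that they own.

The function $F$ ignores dummies and takes values in $\{0,\dots,V\}$. Write $F(z\mid A)=F(A+z)-F(A)$. It is *monotone submodular* if
$$F(z\mid A)\ge F(z\mid A')\ge0\qquad\text{whenever } A\subseteq A',\ z\notin A'.$$

We use basic composition, advanced composition, and group privacy [8]. We also use the Chernoff bound $\Pr[X<\mu/2]\le e^{-\mu/8}$ for a hypergeometric variable $X$ of mean at least $\mu$.

### B. Down-neighborhood optimality

**Definition II.1.** *$\mathrm{DS}^{(\rho)}(A)$ is the maximum of $|F(A')-F(A'')|$ over all $A''\subseteq A'\subseteq A$ such that $A\setminus A'$ has at most $\rho$ owners and $A'\setminus A''$ has at most one.*

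If $A'\subseteq A$ and $A\setminus A'$ has at most $\rho$ owners, then handling one owner at a time gives
$$|F(A)-F(A')|\le\rho\cdot\mathrm{DS}^{(\rho)}(A).\tag{1}$$

For $\varepsilon\le\ln2$, Theorem II.9 of [6] shows that $(\rho,c)$-accuracy implies $(\rho+1,2c)$-down-neighborhood optimality. Conversely, $(\rho+1,c)$-optimality implies $(\rho,(\rho+1)c)$-accuracy. We therefore work with accuracy throughout.

### C. The sparse vector technique and continual counting

For parameters $\varepsilon_0\le 1$ and $\gamma\in(0,1)$, put
$$\Delta=\lceil(6/\varepsilon_0)\ln(2T/\gamma)\rceil.$$
The error bounds in the next two lemmas follow from a union bound over the Laplace noises.

**Lemma II.2** (SVT [8])**.** *There is an $\varepsilon_0$-DP algorithm that takes a threshold $\eta$, reads up to $T$ queries of sensitivity 1, and may stop at any of them. With probability at least $1-\gamma$, it stops only at a value greater than $\eta-\Delta$, and passes only values less than $\eta+\Delta$.*

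**Lemma II.3** (Tree counter [7, 4])**.** *For each $\sigma\ge0$, there is an online algorithm for the prefix sums of up to $T$ reals whose outputs are $\varepsilon_0$-indistinguishable on inputs at $\ell_1$-distance at most $\sigma$. With probability at least $1-\gamma$, all its errors are $O(\sigma\Delta\log^2T)$. The privacy claim also holds for several independent counters together, if $\sigma$ bounds the total distance.*

## III. Submodular Functions in Random Order

Throughout this section, $F$ is monotone submodular.

### A. Warm-up: distinct count

Suppose we feed the increments of the distinct count to a tree counter. Removing a user changes at most two increments for each item that she was the first to contribute. The noise must therefore scale with her number of discoveries. In an arbitrary order, this number can be much larger than the downward sensitivity.

In random order, the two are related by the Good–Turing principle [12]. A user's next discoveries are predicted by her items that have so far occurred exactly once, and removing her would lose all those items.

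Three difficulties remain. Privacy needs truncation on atypical streams, and truncating one user passes her discoveries to others. The prediction must hold with high probability for a general $F$. Finally, the noise must shrink when the downward sensitivity falls. We address these in turn.

### B. Truncating user contributions

For times $a\le t$, a user $u$, and a set $S\not\ni u$ of users, define the *load*
$$\ell_u(a,t;S)=F(D_a^{-S})-F\big(D_a^{-(S+u)}\big)+\sum_{a<s\le t:\ u_s=u}F\big(z_s\mid D_{s-1}^{-S}\big).$$
This is the influence of $u$ at time $a$ plus her later marginal gains, in the absence of $S$. It is nondecreasing in $t$. By submodularity, it is also nondecreasing in $S$. For $\theta\ge0$, define
$$U_j^\theta(a,t)=\{u:\ \ell_u(a,t;S)>\theta\text{ for some }S\not\ni u,\ |S|\le j\},$$
$$Q_m^\theta(a,t)=\max\{i\in\{0,\dots,m\}:\ |U^\theta_{m-i}(a,t)|\ge i\}.$$
The sets $U_j^\theta(a,t)$ grow with $j$ and $t$. Their sizes can be very sensitive, so we test $Q$ instead.

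**Lemma III.1.** *If $D,D'$ are neighbors differing in user $v$, then $U_j^\theta(a,t)$ on $D'$ is contained in $U_{j+1}^\theta(a,t)\cup\{v\}$ on $D$. Hence $Q_m^\theta(a,t)$ has sensitivity at most 1.*

*Proof.* For $u\ne v$, adding $v$ to $S$ does not decrease the load on $D'$, and makes it equal to the corresponding load on $D$. This proves the inclusion. If $Q^\theta_m=i\ge1$ on $D'$, then $|U^\theta_{m-i+1}|\ge i-1$ on $D$, so $Q^\theta_m\ge i-1$ there. The two streams play symmetric roles. ∎

Fix a starting time $a$, a threshold $\tau$, and an integer $r\ge1$. The *truncated data* $\widehat D_t$ are built as follows. At time $a$, keep the entries of all users outside $U_r^\tau(a,a)$. At a later time $s$, keep $z_s$ unless its owner is in $U_r^\tau(a,s)$. The *increment vector* up to time $t$ is
$$\big(F(\widehat D_a),\ F(\widehat D_{a+1})-F(\widehat D_a),\ \dots,\ F(\widehat D_t)-F(\widehat D_{t-1})\big).$$

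**Lemma III.2.** *If $Q_{2r+1}^\tau(a,t)<r$ on $D$, then the increment vectors of $D$ and any neighbor $D'$, up to time $t$, are at $\ell_1$-distance at most $4r\tau$.*

The proof is in Appendix A. As in the online propose-test-release method of [16], we will monitor the hypothesis of this lemma with an SVT.

### C. Bounding loads in random order

The next lemma is the only place where the main proof uses the order. It combines backwards analysis [21] with a potential that bounds its own expected growth.

**Lemma III.3.** *Fix the entries of a random-order stream. Let $\Phi(A)\ge0$ and $\xi(A,z)\in[0,1]$ be defined for all subsets $A$ and all $z\in A$, and suppose that*

*(i) $\sum_{z\in A}\xi(A,z)\le\Phi(A)$, and*

*(ii) $\Phi(A)\le\Phi(A-z)+\xi(A,z)$.*

*Then for $1\le a\le b\le\min\{5a/4,T\}$ and $L>0$, with probability at least $1-e^{-L}$,*
$$\sum_{s=a+1}^b\xi(D_s,z_s)\le\Phi(D_a)+2L .$$

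*Proof.* Let $X_s=\xi(D_s,z_s)$, $X=\sum_{s=a+1}^bX_s$, and $p_s=\Phi(D_s)/s$. Reveal the stream backwards. Given $z_{s+1},\dots,z_T$, the set $D_s$ is determined and $z_s$ is uniform in it. By (i) and the inequality $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E[e^{X_s-2p_s}\mid z_{s+1},\dots,z_T]\le1 .$$
Thus $\mathbb E\exp(X-2\sum_sp_s)\le1$. By Markov's inequality, $X\le2\sum_sp_s+L$ with probability at least $1-e^{-L}$.

By (ii), $\Phi(D_s)\le\Phi(D_a)+X$ for $a<s\le b$. Also $\sum_{s=a+1}^b1/s\le1/4$. Hence $X\le(\Phi(D_a)+X)/2+L$, which is the claim. ∎

We apply this lemma twice. One application bounds the number of users who ever make a large marginal gain. The other bounds the sum of each user's small gains. Together they show that a condition on the data at time $a$ controls the loads until time $5a/4$. The details are in Appendix A.

**Lemma III.4.** *Let $\lambda\ge0$, let $J\ge 0$ be an integer, and set*
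$$\tau=2\lambda(1+L),\qquad L=(J+1)\ln(T+1)+\ln(T/\gamma).\tag{2}$$
*For fixed $a,b$ as in Lemma III.3, with probability at least $1-2\gamma/T$,*
$$|U_J^\tau(a,b)|\le2\,|U_J^\lambda(a,a)|+2\ln(T/\gamma).$$

### D. The mechanism

Partition $\{1,\dots,T\}$ into consecutive *windows* $[w,b]$ with $b=\min\{T,\lfloor5w/4\rfloor\}$. Let the *scales* be $0,1,2,4,\dots,2^{\lceil\log V\rceil}$. There are $N=O(\log T\log V)$ pairs of a window and a scale. Set
$$\varepsilon_0=\frac{\varepsilon}{3N},\quad\gamma=\frac{\min\{\beta,\delta\}}{5N},\quad r=8\Delta,\quad J=2r+1,\quad\rho=J+2\Delta .$$

For each pair, we run an independent copy of Algorithm 1. It waits until the current data look insensitive at its scale, and then follows $F$ to the end of its window.

> **Algorithm 1: Tracker** for window $[w,b]$ and scale $\lambda$, with $\tau$ given by (2).
>
> 1. *Start.* Run an SVT with threshold $-\Delta$ on the queries $-Q_\rho^\lambda(t,t)$ for $t=w,\dots,b$. If it stops, let $a$ be the stopping time and continue.
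> 2. Initialize a second SVT, the *guard*, with threshold $7\Delta$. Initialize a tree counter with $\sigma=4r\tau$.
> 3. For $t=a,\dots,b$:
>    - Give $Q_J^\tau(a,t)$ to the guard. If the guard stops, terminate.
>    - Give the next coordinate of the increment vector to the counter, and output its estimate of $F(\widehat D_t)$.

At time $t$, the mechanism releases the output of the tracker with the smallest scale among those producing an output. If there is none, it releases 0.

**Theorem III.5.** *Let $F$ be monotone submodular with values in $\{0,\dots,V\}$, and let $\beta,\delta>0$. The mechanism is $(\varepsilon,\delta)$-DP on all streams. On a random-order stream, with probability at least $1-\beta$,*
$$|\tilde F_t-F(D_t)|\le c\cdot\mathrm{DS}^{(\rho)}(D_t)\quad\text{for all }t\le T,$$
*where*
$$\rho=O\Big(\frac{\log T\log V}{\varepsilon}\log\frac{T\log V}{\beta\delta}\Big),\qquad c=O(\rho^3\log^3T).$$

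*Proof.* For privacy, fix a tracker and neighbors $D,D'$. By Lemma III.1, each SVT is $\varepsilon_0$-DP. Given the starting time $a$, let $t^*$ be the guard's stopping time, or $b+1$ if it never stops. Call $t^*$ *safe* if $t^*=a$, or if $Q^\tau_J(a,t^*-1)<r$ on $D$.

By Lemma II.2, the run on $D$ has an unsafe $t^*$ with probability at most $\gamma$. For each safe $t^*$, Lemmas III.2 and II.3 show that the counter outputs on $D$ and $D'$ are $\varepsilon_0$-indistinguishable. Summing over $a$ and $t^*$ shows that the tracker is $(3\varepsilon_0,\gamma)$-DP. Basic composition over the $N$ trackers gives $(\varepsilon,\delta)$-DP.

For utility, assume that the guarantees of Lemmas II.2 and II.3 hold in every tracker. Assume also that the conclusion of Lemma III.4 holds for every tracker and every possible $a$ in its window. These assumptions fail with total probability at most $5N\gamma\le\beta$.

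First, no guard stops. A tracker that starts at $a$ has $Q^\lambda_\rho(a,a)<2\Delta$, and hence $|U_J^\lambda(a,a)|<2\Delta$. Since $\ln(T/\gamma)\le\Delta$, for all $t\in[a,b]$ we have
$$Q_J^\tau(a,t)\le|U_J^\tau(a,b)|\le6\Delta.\tag{3}$$
The guard can stop only at a value greater than $6\Delta$.

Now fix $t$, and let $\lambda^*$ be the smallest scale that is at least $\mathrm{DS}^{(\rho)}(D_t)$. Since $F$ is integer-valued, $\lambda^*\le2\,\mathrm{DS}^{(\rho)}(D_t)$. The set $U^{\lambda^*}_\rho(t,t)$ is empty, so $Q^{\lambda^*}_\rho(t,t)=0$. The starting SVT cannot pass this query. The tracker of scale $\lambda^*$ in the current window has therefore started by time $t$, and the released answer comes from a scale $\lambda\le\lambda^*$.

The noise in that answer is $O(r\tau\Delta\log^2T)=O(\rho^3\log^3T)\cdot\lambda$. By (3), at most $6\Delta\le\rho$ users have been truncated. By (1), the bias is at most $\rho\cdot\mathrm{DS}^{(\rho)}(D_t)$. ∎

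## IV. Selection under Pure DP

Let $F_{k\text{-sel}}$ return the $k$-th largest item from the domain $\{1,\dots,R\}$, or 0 if there are fewer than $k$ items. It is not submodular for $k>1$. Nevertheless, random order alone suffices for it, because each user's largest items change rarely.

For each power of two $\tau\le2T$, give every user a buffer holding her $\tau$ largest items so far. An item enters a full buffer only if it strictly exceeds the smallest item there, which is then evicted. Freeze the buffer after $K\tau$ insertions, for a suitable $K=O(\log(T/\beta))$.

Let $C_\tau(t,y)$ be the number of buffered items of value at least $y$ at time $t$. For each dyadic interval of values, run a tree counter on the insertions and evictions in that interval. Estimate $C_\tau(t,y)$ by adding $O(\log R)$ of these counters.

For a fixed $\tau$, one user changes the counter inputs by $O(K\tau\log R)$ in total. Divide $\varepsilon$ equally among the values of $\tau$. By Lemma II.3, the estimates are $\varepsilon$-DP. With probability at least $1-\beta/2$, they all have error at most $\tau E$, for a known $E=\tilde O(1)$. Release the largest $y$ whose estimate is at least $k+\tau E$ for some $\tau$, or 0 if there is none.

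**Theorem IV.1.** *Let $\rho=\lceil4E\rceil=\tilde O(1)$. On a random-order stream, with probability at least $1-\beta$, this $\varepsilon$-DP mechanism satisfies*
$$\min_{|S|\le\rho}F_{k\text{-sel}}(D_t^{-S})\le\tilde F_t\le F_{k\text{-sel}}(D_t)\quad\text{for all }t.$$
*In particular, its error is at most $\rho\cdot\mathrm{DS}^{(\rho)}(D_t)$.*

The proof is in Appendix A.

## V. The Difficulty That Remains

We now show that each hypothesis of Theorem III.5 is needed. The bounds hold for all sufficiently large $T$, even if the mechanism sees the whole stream in advance. The item domain has size $T$. All proofs are in Appendix B.

### A. Pure DP

The lower bound of [6] hides information in arrival times, which shuffling erases. We hide it in a large set of items shared by a small group of users. No single member affects the distinct count, so the downward sensitivity is small. However, other users' items raise the count exactly when they fall outside the shared set. Accurate counts therefore reveal more about that set than group privacy allows, as in a packing argument [13].

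**Theorem V.1.** *If an $\varepsilon$-DP mechanism for distinct count is $(\rho,c)$-accurate on random-order streams, then*
$$(\rho+\log T)\big(c+\sqrt{\log T}\big)=\Omega(\sqrt T).$$

### B. Arbitrary order

For $\delta>0$, we follow [15] in embedding the columns of a private matrix one after another into a stream. We need a fingerprinting bound [3] that assumes accuracy only on constant columns. The following form is in the style of [20], and we prove it for completeness.

**Lemma V.2.** *Let $\mathcal A:\{0,1\}^{n\times d}\to\{0,1\}^d$ be $(2,4/\sqrt d)$-DP under replacement of a row. Suppose that whenever column $j$ is constant, output bit $j$ equals that constant with probability at least $3/5$. Then $\sqrt d\le160\,n\ln(20n)$.*

**Theorem V.3.** *Let $\delta\le T^{-1/2}$. If an $(\varepsilon,\delta)$-DP mechanism for distinct count, maximum, or maximum frequency is $(\rho,c)$-accurate on all streams for some finite $c$, then $\rho=\tilde\Omega(T^{1/3})$.*

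### C. Beyond submodular functions

A more general monotone function can use the amount of data as a clock, and so impose its own timing on a shuffled stream.

**Theorem V.4.** *Let $\delta\le T^{-1/2}$. There is a function $F$ with $V=O(T^2)$ that is a maximum of at most $T$ monotone submodular functions and has the following property. Every $(\varepsilon,\delta)$-DP mechanism for $F$ that is $(\rho,c)$-accurate on random-order streams, for some finite $c$, has $\rho=\tilde\Omega(T^{1/5})$.*

## VI. Dealing with Partially Random Order

Data may be well mixed within a day and still change from day to day. In a *$B$-block stream*, time is cut into at most $B$ intervals, whose endpoints are arbitrary but public. The adversary chooses the entries of each block, and the blocks are shuffled independently. Thus $B=1$ is random order, and $B=T$ includes arbitrary order.

**Theorem VI.1.** *Let $0<\delta\le T^{-1/2}$ be inverse polynomial in $T$. On $B$-block streams, every monotone submodular function has an $(\varepsilon,\delta)$-DP mechanism that is $(\rho,\tilde O(\rho^3))$-accurate, with*
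$$\rho=\tilde O\big(\min\{\sqrt B,\ T^{1/3}\}\big).$$
*For distinct count, every $(\varepsilon,\delta)$-DP mechanism that is $(\rho,c)$-accurate for some finite $c$ has $\rho+2=\tilde\Omega(\min\{\sqrt B,T^{1/3}\})$.*

*Proof.* Consider a block that begins after time $o$. When it is revealed backwards, $z_s$ is uniform among $s-o$ entries of $D_s$. The proof of Lemma III.3 therefore applies with $p_s=\Phi(D_s)/(s-o)$, provided that $a,b$ lie in the block and $b-o\le5(a-o)/4$.

Form windows separately in each block, so that $N=O(B\log T\log V)$. Advanced composition allows $3\varepsilon_0=\varepsilon/\sqrt{8N\ln(2/\delta)}$. The rest of the proof of Theorem III.5 is unchanged, and gives $\rho=\tilde O(\sqrt B)$.

The other upper bound is periodic recomputation, as in [15]. With budget $\varepsilon_0$, the shifted inverse mechanism [9] returns a value between $\min_{|S|\le\rho_0}F(A^{-S})$ and $F(A)$ with probability at least $2/3$, where $\rho_0=O(\varepsilon_0^{-1}\log V)$. Run it every $m=\lceil T^{1/3}\rceil$ steps and repeat the latest answer. Advanced composition gives $\rho_0=\tilde O(\sqrt{T/m})$. The entries since the last run have at most $m$ owners, so (1) gives $(\rho_0+m,\rho_0+m)$-accuracy.

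The lower bound is proved together with Theorem V.3. ∎

## Appendix A: Proofs of the Upper Bounds

### A. Proof of Lemma III.2

Let $v$ be the user in which the streams differ, and let $S=U^\tau_{r+1}(a,t)\cup\{v\}$, computed on $D$. The hypothesis gives $|S|\le r$. By Lemma III.1, $S$ contains every user truncated by time $t$ in either run. The streams $D^{-S}$ and $D'^{-S}$ coincide. It suffices to show that each run's increment vector is within $2r\tau$ of the increment vector of $F$ on this common stream. We argue for $D$. The argument for $D'$ is identical.

Put $g(s)=F(\widehat D_s)-F(D_s^{-S})$ for $a\le s\le t$. Since $\widehat D_s\supseteq D_s^{-S}$, we have $g\ge0$. Submodularity gives
$$g(a)\le\sum_{u\in S\setminus U_r^\tau(a,a)}\ell_u(a,a;S-u).$$

Now consider a step $s>a$.

- If $z_s$ is a dummy or is discarded, then $g$ does not change.
- If its owner is outside $S$, then $g$ changes by $F(z_s\mid\widehat D_{s-1})-F(z_s\mid D_{s-1}^{-S})\le0$.
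- If it is kept and has owner $u\in S$, then all earlier entries of $u$ were kept too. Hence $\widehat D_{s-1}\supseteq D_{s-1}^{-(S-u)}$, and $g$ increases by at most $F(z_s\mid D_{s-1}^{-(S-u)})$.

For $u\in S\setminus U_r^\tau(a,a)$, let $t_u$ be the last time in $[a,t]$ with $u\notin U_r^\tau(a,t_u)$. The terms charged to $u$ above sum to $\ell_u(a,t_u;S-u)$. This is at most $\tau$, because $|S-u|\le r$.

Thus $g(a)$ plus all increases of $g$ is at most $r\tau$. Since $g\ge0$, its decreases also total at most $r\tau$. The required distance is
$$g(a)+\sum_{s=a+1}^t|g(s)-g(s-1)|\le2r\tau.\qquad∎$$

### B. Proof of Lemma III.4

Let $H=U_J^\lambda(a,a)$.

*Large gains.* Call an entry $z\in A$ with owner $u$ *pivotal in $A$* if $F(z\mid(A-z)^{-S})>\lambda$ for some $S\not\ni u$ with $|S|\le J$. By submodularity, it is then pivotal in every subset of $A$ that contains it.

Let $\Phi(A)$ count the users who own an entry pivotal in $A$. Let $\xi(A,z)=1$ if $z$ is pivotal in $A$ and is the only such entry of its owner, and let $\xi(A,z)=0$ otherwise. Condition (i) of Lemma III.3 is immediate. Condition (ii) holds because a user with a pivotal entry other than $z$ is still counted in $\Phi(A-z)$.

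By monotonicity, the owner of an entry pivotal in $D_a$ lies in $H$. Hence $\Phi(D_a)\le|H|$.

Let $P$ be the set of users outside $H$ who own some $z_s$, with $a<s\le b$, that is pivotal in $D_s$. For $u\in P$, take the first such $s$. Another entry of $u$ that is pivotal in $D_s$ would have been pivotal in $D_a$, or on its arrival after time $a$. Both are excluded, so $\xi(D_s,z_s)=1$. By Lemma III.3, with probability at least $1-\gamma/T$,
$$|P|\le|H|+2\ln(T/\gamma).\tag{4}$$

*Small gains.* It remains to show that $U_J^\tau(a,b)\subseteq H\cup P$. For $u\notin H\cup P$ and $S\not\ni u$ with $|S|\le J$, the initial load $\ell_u(a,a;S)$ is at most $\lambda$. So is each later marginal gain in $\ell_u(a,b;S)$. This settles the case $\lambda=0$.

Suppose $\lambda>0$. For every pair $(u,S)$ with $u\notin S$ and $|S|\le J$, define
$$\xi_{u,S}(A,z)=\min\{1,\ F(z\mid(A-z)^{-S})/\lambda\}$$
if $u$ owns $z$, and $\xi_{u,S}(A,z)=0$ otherwise. Let $\Phi_{u,S}(A)=\sum_{z\in A}\xi_{u,S}(A,z)$. Condition (i) holds with equality. Condition (ii) holds because deleting $z$ cannot decrease any other summand.

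There are at most $(T+1)^{J+1}$ such pairs among the users of the stream. With $L$ as in (2), the conclusion of Lemma III.3 holds for all of them with probability at least $1-\gamma/T$.

Now let $u\notin H\cup P$. Remove her entries from $D_a^{-S}$ one at a time. By submodularity, removing $z$ lowers $F$ by at least $F(z\mid(D_a-z)^{-S})$. Therefore
$$\lambda\,\Phi_{u,S}(D_a)\le\ell_u(a,a;S)\le\lambda .$$
None of her later gains exceeds $\lambda$, so the cap in $\xi_{u,S}$ does not affect them. Thus
$$\ell_u(a,b;S)\le\lambda+\lambda\big(\Phi_{u,S}(D_a)+2L\big)\le2\lambda(1+L)=\tau.$$
This proves the inclusion, and (4) completes the proof. ∎

### C. Proof of Theorem IV.1

Break ties between items by a fixed order on the entries. A user's $i$-th item enters her buffer only if it is among the top $\tau$ of her first $i$ items. The successive relative ranks in a random permutation are independent. These events are therefore independent, with probabilities $\min\{1,\tau/i\}$.

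Their number $X$ has mean $\mu\le\tau(1+\ln T)$ and satisfies $\mathbb Ee^X\le e^{2\mu}$. Apply Markov's inequality and a union bound over all users and all $\tau$. For a suitable $K=O(\log(T/\beta))$, no buffer freezes, with probability at least $1-\beta/2$. Assume this, and assume the error bounds for the counters.

A released $y>0$ has $C_\tau(t,y)\ge k$ for some $\tau$, which proves the upper inequality.

Let $y^*$ be the left side of the claimed inequality, and suppose $y^*>0$. Let $n_1\ge n_2\ge\cdots$ be the users' numbers of items of value at least $y^*$ in $D_t$. By the definition of $y^*$, we have $\sum_{i>\rho}n_i\ge k$, and so $n_\rho\ge1$. Choose $\tau\in[n_\rho,2n_\rho)$. Then
$$C_\tau(t,y^*)=\sum_i\min\{n_i,\tau\}\ge k+\rho\tau/2\ge k+2\tau E.$$
Its estimate is at least $k+\tau E$, so $\tilde F_t\ge y^*$. The error bound follows from (1). ∎

## Appendix B: Proofs of the Lower Bounds

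### A. Proof of Theorem V.1

Set
$$n=\lceil4\rho+8+32\ln T\rceil,\quad w=\lceil256(2c+1)^2+8\ln T\rceil,\quad K=2n,\quad m=8Kw.$$
It suffices to prove $m(n+1)>T$. Suppose otherwise.

*The streams.* Draw $y\in\{0,1\}^m$ uniformly. For each $i\le m$, create one *probe* entry with item $i$ and an owner of its own. Create also $n$ entries with item $i+my_i$, one for each of $n$ fixed users, called the *holders*. Pad with dummies, and order the $T$ slots by a uniform permutation $\pi$ independent of $y$.

Let $t_j=\lceil T/2\rceil+j\lfloor T/(3K)\rfloor$ for $0\le j\le K$. Call $\pi$ *good* if both of the following hold:

- For every $i$, at least $n/4$ of its holder entries arrive by time $t_0$.
- Every interval $(t_{j-1},t_j]$ contains at least $w$ probes.

The corresponding means are at least $n/2$ and $m/(4K)=2w$. Hence $\pi$ fails to be good with probability at most $me^{-n/16}+Ke^{-w/4}\le2/T$.

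For good $\pi$ and $t\ge t_0$, the distinct count is
$$F(D_t)=m+\sum_{i:\ \text{probe }i\text{ is in }D_t}y_i.\tag{5}$$
Moreover $\mathrm{DS}^{(\rho)}(D_t)\le1$. Indeed, $n/4\ge\rho+2$, so every holder item survives the removal of $\rho+1$ users, and every other user owns just one entry.

*The contradiction.* Say that an output *succeeds* if $\pi$ is good and the output is within $c$ of (5) at $K/2$ or more of the times $t_1,\dots,t_K$. The accuracy guarantee holds at each time with probability at least $2/3$. By Markov's inequality, it holds at half of these times or more with probability at least $1/3$. The mechanism's output thus succeeds with probability at least $1/3-2/T\ge1/4$.

Now run the mechanism with all holder entries replaced by dummies, and still compare its output with (5). Given $\pi$, this output is independent of $y$. Fix the output and a good $\pi$, and reveal the bits of $y$ as their probes arrive.

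Each interval adds at least $w$ fresh fair bits to (5), and their sum takes any given value with probability at most $1/\sqrt w$. Conditioned on the earlier bits, the output at $t_j$ is therefore within $c$ of (5) with probability at most $(2c+1)/\sqrt w\le1/16$. A union bound over sets of $K/2$ times shows that this run succeeds with probability at most $2^K16^{-K/2}=4^{-n}$.

For each fixed $(y,\pi)$, the two inputs differ in $n$ users. Group privacy gives $1/4\le e^{\varepsilon n}4^{-n}\le(e/4)^n$, which is false since $n\ge8$. ∎

### B. Proof of Lemma V.2

Let $h=\ln(20n)$. Draw independent $\theta_j$ uniformly from $[-h,h]$, and put $p_j=1/(1+e^{-\theta_j})$. Fill column $j$ with independent Bernoulli$(p_j)$ bits $y_{uj}$. Let $b$ be the output of $\mathcal A$, and let $g_j(\theta)=\mathbb E[b_j\mid\theta_j=\theta]$. Differentiating the probability of the column gives
$$g_j'(\theta)=\mathbb E\Big[b_j\sum_u(y_{uj}-p_j)\ \Big|\ \theta_j=\theta\Big].$$

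At $\theta_j=h$, the column is all ones with probability at least $19/20$. At $\theta_j=-h$, it is all zeros with at least that probability. Hence $g_j(h)-g_j(-h)\ge1/10$. With $Z_u=\sum_jb_j(y_{uj}-p_j)$, integration yields
$$\sum_u\mathbb EZ_u\ge d/(20h).$$

Define $Z_u'$ like $Z_u$, but with $b$ computed after replacing row $u$ by zeros. Given the $\theta_j$, that output is independent of the original row, so $\mathbb E[(Z_u')^2]\le d/4$. Apply privacy to the positive part of $Z_u$, which lies in $[0,d]$:
$$\mathbb EZ_u\le e^2\,\mathbb E|Z_u'|+(4/\sqrt d)\,d\le8\sqrt d.$$
Thus $d/(20h)\le8n\sqrt d$. ∎

### C. Proof of Theorem V.3 and the lower bound in Theorem VI.1

Let $n=\rho+2$, and take any $d\ge1$ with $2dn\le T$. Given $y\in\{0,1\}^{n\times d}$, build $d$ rounds, each made of two blocks of $n$ steps. In round $j$, user $u$ contributes one entry. It is at position $u$ of the first block if $y_{uj}=1$, and at position $u$ of the second block otherwise. Its item is $j$ for distinct count and maximum, and $u$ for maximum frequency. All other steps hold dummies.

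Consider the end of the first block of round $j$. If column $j$ is all ones, the function value is $j$. If it is all zeros, the value is $j-1$. In either case each user alone produces that value, so $\mathrm{DS}^{(\rho)}=0$. The mechanism must then answer exactly with probability at least $2/3$. Let output bit $j$ indicate whether its answer is $j$.

Replacing a row of $y$ takes two neighbor steps. The resulting algorithm is therefore $(2,4\delta)$-DP, and $4\delta\le4/\sqrt d$. Lemma V.2 gives $d=O(n^2\log^2n)$. Taking $d=\lfloor T/(2n)\rfloor$ proves Theorem V.3. If this value is zero, the claim is immediate.

Shuffling each block independently of $y$ affects neither privacy nor the data at the ends of blocks. Including the padding, there are at most $2d+1$ blocks. For $B$-block streams we therefore obtain
$$\min\{\lfloor(B-1)/2\rfloor,\ \lfloor T/(2n)\rfloor\}=O(n^2\log^2n),$$
which is the lower bound in Theorem VI.1. ∎

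### D. Proof of Theorem V.4

Set $n=\lfloor T^{1/5}/\ln^2T\rfloor$, $d=\lfloor T^{2/5}\rfloor$, and $w=4\lfloor T/(12d)\rfloor$. For large $T$, we have $w\ge8nd$. The items are a symbol $\star$ and the integers in $(d,2d]$. Let $\nu(A)$ count the copies of $\star$ in $A$, and define
$$F(A)=\max_{d<j\le2d}\Big\{(5d-j)\min\{\nu(A),jw\}+\mathbf I(j\in A)\Big\}.$$
Each term is monotone submodular, and $F=O(T^2)$.

Suppose $jw\le\nu(A)\le jw+w/4$. A term with index $i<j$ is at most $(5d-i)iw+1$, and $(5d-i)i$ is strictly increasing on $(d,2d]$. A term with index $i>j$ is at most $(5d-j-1)(j+\tfrac14)w+1$, and
$$(5d-j)j-(5d-j-1)(j+\tfrac14)=j-\tfrac14(5d-j-1)\ge1.$$
Term $j$ is therefore the largest, and
$$F(A)=(5d-j)jw+\mathbf I(j\in A).\tag{6}$$

Assume $\rho\le n/8-2$. Take a matrix $y$ with $n$ rows and with columns indexed by $(d,2d]$. Create $nd$ slots, where slot $(u,j)$ holds item $j$ with owner $u$ if $y_{uj}=1$, and a dummy otherwise. Fill the other $T-nd$ slots with $\star$, each with an owner of its own. Shuffle the slots.

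Let $t_j=jw+w/4$, which lies in $[T/4,T]$. Since $nd+\rho+1\le w/4$, formula (6) holds for $D_{t_j}$ and for all its subsets obtained by removing entries of at most $\rho+1$ users.

If column $j$ is all zeros, then $\mathrm{DS}^{(\rho)}(D_{t_j})=0$ and the indicator in (6) is 0. If it is all ones, then with probability at least $1-e^{-n/32}$, at least $n/8\ge\rho+2$ users have contributed item $j$ by time $t_j$. In that event, $\mathrm{DS}^{(\rho)}(D_{t_j})=0$ and the indicator is 1.

The answer at time $t_j$ thus reveals the value of a constant column $j$ with probability at least $2/3-e^{-n/32}\ge3/5$. As before, this algorithm is $(2,4/\sqrt d)$-DP under replacement of a row. Lemma V.2 gives $d=O(n^2\log^2n)$, which is false for large $T$. Hence $\rho>n/8-2$. ∎
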